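# MEMORIZATION FREEZES FEATURE LEARNING: SCALING LAWS FOR KOLMOGOROV–ARNOLD NETWORKS WITH A FINE OUTPUT GRID

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frozen-kernel theory predicts that refining the grid of a Kolmogorov–Arnold Network (KAN) confines the damage done by corrupted labels. We show that a trained hidden layer can reverse this trend long before the network interpolates. We study gradient flow on a KAN in which a fixed-size hidden network, added to one uniform input, feeds a single periodic output spline with $G=N^\gamma$ cells, $1/7<\gamma<1$. The target has the same form, and a fixed fraction of the $N$ labels carries Gaussian corruption. The output spline starts at zero, and the hidden weights start a small fixed distance from the target's. We prove that the network fits only a fraction $G/N$ of the corruption, while its test error converges to

$$G/N+\min\{1,\;G^3/N^2\}$$

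up to factors $N^{o(1)}$. The second term arises because memorized noise acts as dry friction on the hidden weights. It dominates for $\gamma>1/2$, and early stopping cannot remove it. For $\gamma>2/3$ the hidden weights never leave a vanishing neighborhood of their initialization. Grid extension provably removes this term at the same final grid and the same corruption fit. The results hold for the full nonlinear dynamics at all times.

## 1 INTRODUCTION

How much does a network lose by fitting corrupted labels? For KANs (Liu et al., 2025a), Anonymous (2027) gives a local answer. The damage from one label is the square of its *corruption fit* times its *population footprint*. With the tangent kernel frozen, the footprint has order $\sqrt p/G$, where $G$ is the grid size and $p$ the spline degree. At equal fit, finer grids should therefore be safer.

Freezing the kernel excludes a second kind of damage: corruption can change which features are learned. We show that this effect can be polynomially larger than the local one, and we find its scaling law.

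An output spline that fits noise acquires ripples of width $1/G$ and height $\sqrt{G/N}$. The ripples are small but steep, and they match the noise only while the hidden activations stay where they are. They therefore resist every change of the hidden weights. For $G\gg\sqrt N$ this resistance decides the test error.

**Our contributions.** All results concern the model of Section 3: one periodic output edge on a fine grid, a fixed-size hidden network, Gaussian corruption, and initialization with zero output and hidden weights near the target's.

- **A friction law.** For $G\gg\sqrt N$, gradient flow locks onto the noise before it learns features. It then pays at least $N^{-o(1)}G^{3/2}/N$ in training loss per unit distance travelled by the hidden weights, beyond the first grid cell (Theorems 1 and 2).
- **A two-sided scaling law for the trained network.** The limiting test error is $G/N+\min\{1,G^3/N^2\}$ up to $N^{o(1)}$. Below $G=N^{2/3}$, the footprint per label scales as $1/G+G/N$, so it grows with $G$ past $\sqrt N$ (Theorem 3 and Corollary 4).
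- **Provable mitigation.** Grid extension attains test error $N^{o(1)}G/N$ at the same corruption fit (Theorem 5). To our knowledge, this is the first proved test-error separation between grid extension and direct training.

## 2 RELATED WORK

**Existing KAN training theory avoids this regime.** Gao & Tan (2024) prove convergence for wide networks near initialization. Wang et al. (2026) bound the risk at polylogarithmic width under tangent-kernel separability. Liu et al. (2025b) give rates for least-squares estimators, without asking whether training finds them. The closest work is Anonymous (2027), from which we take the separation of fit and footprint. Its theorems treat one label with a frozen, nearly diagonal kernel. We treat many labels, a moving kernel and $G\ll N$, so we do not contradict those theorems. We show that their conclusion about finer grids does not extend to feature learning.

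**The difficulty of fine grids is known empirically.** Shen et al. (2025) report sensitivity to label noise, and Bagrow (2026) reports failures of direct training on fine grids. Southworth et al. (2026) explain the benefit of multilevel training through the spectral structure of the spline basis and demonstrate it numerically. The obstruction we prove is statistical and survives unlimited training time.

**Single-index theory studies minimizers or smooth landscapes.** Classical results describe least-squares estimators (Ichimura, 1993; Härdle et al., 1993). Joint gradient flow on link and index has been analyzed for population losses or regularized links (Bietti et al., 2022; 2023; Pillaud-Vivien & Schertzer, 2025). Montanari & Saeed (2026) and Maillard et al. (2026) count critical points when the input dimension is proportional to $N$. Our traps occur in fixed dimension, and we prove that the trajectory stops in them.

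**The mechanism has relatives elsewhere.** It resembles pinning by disorder (Larkin & Ovchinnikov, 1979) and noise bias in electron microscopy (Stewart & Grigorieff, 2004). Our proofs borrow the small-ball method (Koltchinskii & Mendelson, 2015), the dimension count behind Bulinskaya's lemma (Azaïs & Wschebor, 2009), and the monotone-margin idea of Lyu & Li (2020).

## 3 PRELIMINARIES AND MEMORIZATION SETUP

**The network.** Let $\mathbb T=\mathbb R/\mathbb Z$. An input is $x=(x_0,\bar x)$, where $x_0$ is uniform on $\mathbb T$ and independent of $\bar x$. Let $b(z)\in\mathbb R^G$ list the periodic B-splines of fixed degree $p\ge3$ with knots $\mathbb Z/G$. The network is

$$f_{w,a}(x)=a^\top b(h_w(x)),\qquad h_w(x)=x_0+g_w(\bar x)\bmod 1. \tag{1}$$

The hidden network $g_w$ has parameters $w\in\mathbb R^D$, and neither $g$ nor $D$ depends on $N$. The fixed edge from $x_0$ sets the scale of the hidden variable. Periodicity removes boundary effects. We take $G=N^{\gamma+o(1)}$ with $1/7<\gamma<1$.

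**The target.** Let $f^*=\Phi\circ h_{w^*}$, with $\Phi\in C^3(\mathbb T)$ nonconstant, and write $\psi_w=\nabla_wg_w(\bar x)$. We make two assumptions.

1. Near $w^*$, the first two $w$-derivatives of $g_w$ are bounded and Lipschitz in $w$, uniformly in $\bar x$.
2. $\operatorname{Cov}(\psi_{w^*})$ is positive definite.

For example, $g_w$ may be a layer of spline edges on a fixed grid, with one coefficient per edge held fixed and $\bar x$ having a positive density on a cube. Deeper hidden KANs are covered whenever they satisfy these assumptions.

**Corrupted labels.** We observe $N$ independent samples with $y_n=f^*(x_n)+\xi_n$. Independently of the inputs, each label is corrupted with probability $q\in(0,1]$. A corrupted label has $\xi_n\sim\mathcal N(0,\sigma^2)$, and otherwise $\xi_n=0$. Both $q$ and $\sigma>0$ are fixed, and $\nu^2=q\sigma^2$.

**Training.** With $L(w,a)=\frac1{2N}\sum_n(y_n-f_{w,a}(x_n))^2$, we run

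$$\dot a=-G\nabla_aL,\qquad \dot w=-\eta\nabla_wL,\qquad a(0)=0,\quad w(0)=w_0. \tag{2}$$

The choice $\eta=G$ is ordinary gradient flow with time rescaled. We write $L(t)$ for the loss along the flow and $\ell(w)=\min_aL(w,a)$ for the profile loss.

**Memorization.** The corruption fit, test error and footprint per label are

$$\alpha=\frac{\sum_n\xi_n\,(f_{w,a}-f^*)(x_n)}{\sum_n\xi_n^2},\qquad M=\mathbb E_x(f_{w,a}-f^*)^2,\qquad V=\frac{M}{\nu^2N\alpha^2}. \tag{3}$$

If each label produced its own response with fit $\alpha$ and footprint $V$, their expected total damage would be $\nu^2N\alpha^2V$. Thus $V$ is the many-label version of the footprint in Anonymous (2027).

**Quantifiers.** There is a radius $r_0>0$, depending only on the model and $\gamma$, for which every theorem below holds in the following sense. Fix $w_0$ with $0<|w_0-w^*|\le r_0$, and fix $\epsilon>0$. Then the conclusion holds with probability tending to one, simultaneously for all $\eta\in(0,N]$. Constants $c,C>0$ do not depend on $N$ or $\eta$.

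## 4 HOW MEMORIZATION STOPS FEATURE LEARNING: SCALING LAWS

We first show that the noise captures the hidden layer. We then bound the cost of moving it, and finally derive the test error. Proofs are in Appendices A and B.

### 4.1 Corruption Fitting: Noise Is Fitted Before Features Move

From a zero output edge, signal and noise are fitted at the same rate. The signal pulls on the hidden weights with a force of order one. The fitted noise pulls them back with a force that reaches order $G^2/N$ on the scale of one cell.

**Theorem 1 (Lock-in).** *Let $\gamma>1/2$. There are $\omega>0$ and $T=O(\log N)$ such that*

$$|w(t)-w_0|\le \frac{N^{-\omega}}{G}\quad(t\le T),\qquad L(t)-\ell(w(t))\le 2N^{-\omega}\frac GN\quad(t\ge T). \tag{4}$$

Fitting the noise lowers the loss by order $G/N$. The output edge therefore captures almost all of this gain before the hidden layer has moved one cell, and it keeps the gain from then on.

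### 4.2 Hidden-Layer Motion: Memorized Noise Acts as Friction

After lock-in the hidden weights can still creep, while the output edge refits the noise at each new position. This motion has a cost that does not vanish at low speed.

**Theorem 2 (Friction law).** *Let $\gamma>1/2$. For all $T\le s\le t$,*

$$L(s)-L(t)\;\ge\;N^{-\epsilon}\,\frac{G^{3/2}}N\left(|w(t)-w(s)|-\frac1G\right). \tag{5}$$

Showing that local minima exist would not suffice, since a trajectory could pass between them. We prove instead that every path crossing a fixed fraction of a cell meets a point where $\ell$ is steep.

### 4.3 Local or Global? Net Scaling of the Damage

At distance $r$ from $w^*$, the signal has only $O(r^2)$ of loss left to release. Moving a distance of order $r$ costs about $rG^{3/2}/N$. The flow therefore stalls at $r\approx G^{3/2}/N$, and we show that it cannot stall farther away.

**Theorem 3 (Scaling law for the trained network).** *The flow (2) is bounded, and each of its limit points satisfies*

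$$\alpha=(1+o(1))\frac GN,\qquad N^{-\epsilon}\le\frac{M}{G/N+\min\{1,G^3/N^2\}}\le N^{\epsilon}. \tag{6}$$

*Moreover:*

*(a) If $\gamma>1/2$, then $M\ge N^{-\epsilon}\min\{1,G^3/N^2\}$ at every time.*

*(b) If $\gamma>2/3$, then $|w(t)-w_0|\le N^\epsilon G^{-1/2}$ and $M\ge c|w_0-w^*|^2$ at every time.*

*(c) If $\gamma<2/3$, the same flow on uncorrupted labels has $M\le CG^{-6}=o(G/N)$ at every limit point.*

Part (a) rules out early stopping as a remedy. Part (c) shows that for $\gamma<2/3$ the error in (6) is caused by the corruption: it equals $(1+o(1))\,\mathbb E_x(f_{\rm corr}-f_{\rm clean})^2$, where the two functions are limits of the two runs. Substituting (6) into (3) gives the footprint.

**Corollary 4 (Scaling law for the footprint).** *If $\gamma<2/3$, then at every limit point $V$ is within a factor $N^\epsilon$ of $1/G+G/N$.*

Refinement shrinks the footprint as $1/G$ only until $G\approx\sqrt N$. Past that point the footprint grows linearly in $G$.

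## 5 GRID EXTENSION: MITIGATING THE DAMAGE BY LEARNING FEATURES FIRST

Theorem 3 is uniform in $\eta\le N$, so slowing the output edge relative to the hidden layer does not help within that range. What helps is to learn the features before the ripples can form. Grid extension (Liu et al., 2025a) does this.

**Theorem 5 (Grid extension removes the friction term).** *Let $G_0=N^{\gamma_0+o(1)}$ divide $G$, with $1/7<\gamma_0\le1/2$. Run (2) on grid $G_0$ until the loss is within $G/N$ of its limit. Rewrite the output spline exactly on grid $G$ and continue the flow there. Every limit point satisfies*

$$\alpha=(1+o(1))\,G/N,\qquad c\,G/N\le M\le N^\epsilon\,G/N.$$

The table lists the limiting values up to factors $N^{o(1)}$.

| Grid exponent | Fit $\alpha$, both methods | $M$, direct training | $M$, grid extension |
|---|---|---|---|
| $1/7<\gamma\le1/2$ | $G/N$ | $G/N$ | $G/N$ |
| $1/2<\gamma\le2/3$ | $G/N$ | $G^3/N^2$ | $G/N$ |
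| $2/3<\gamma<1$ | $G/N$ | $1$ | $G/N$ |

The two methods end with the same architecture, data and corruption fit. For $\gamma>1/2$ their test errors differ by a power of $N$. Hence no law involving only $N$, $G$, $p$ and the corruption fit can determine the damage.

## 6 CONCLUSION

In the KANs studied here, fitting a vanishing fraction of the corruption is enough to stop feature learning. The resulting error overtakes the usual variance at $G=\sqrt N$ and reaches order one past $G=N^{2/3}$. Grid extension avoids it.

The proofs use a single output edge, a fixed hidden dimension, the uniform input $x_0$, Gaussian corruption, a local initialization and continuous time. They do not cover hidden grids that grow with $G$ or regularizers such as CURB (Anonymous, 2027), and they do not track the dependence on $p$. For $\gamma\ge2/3$ we make no claim about training on clean labels.

## A LANDSCAPE LEMMAS

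**Notation.** Put
$$A=\sqrt{G/N},\qquad F=G^{3/2}/N=GA/\sqrt N,\qquad H=G^2/N=GA^2,\qquad \delta=|w-w^*|.$$
Since $\gamma>1/7$, we have $G^{-3}=o(A)$. On $\mathbb R^G$ let $\langle a,a'\rangle=a^\top a'/G$, with norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. The symbol $\partial^j$ denotes any $w$-derivative of order $j$, and $\mathcal C$ is the set of corrupted indices.

We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\epsilon,K>0$ and large $N$ we have $|X|\le N^\epsilon Y$ with probability at least $1-N^{-K}$. We use three standard tools.

- **(N) Nets.** Our random quantities depend on a bounded number of parameters. They are Lipschitz in these parameters with constants polynomial in $N$, outside an event of probability $N^{-K}$. A polynomial net therefore makes a pointwise bound uniform whenever its failure probability is $N^{-K}$ for every $K$.
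- **(B) Influences.** Suppose $Z_{-n}$ does not depend on sample $n$ and $Z-Z_{-n}\prec\Delta$ for each $n$, where $\Delta\ge N^{-C}$. Suppose all these variables are polynomially bounded in $N$ and $|\xi|$. Then $Z-\mathbb EZ\prec\sqrt N\Delta$. Indeed, the $n$th Doob martingale difference has $L^r$ norm at most $2\|Z-Z_{-n}\|_{L^r}$. Burkholder's (1973) inequality gives $\|Z-\mathbb EZ\|_{L^r}\le C_r\sqrt N\max_n\|Z-Z_{-n}\|_{L^r}$ for all $r\ge2$.
- **(S) Small balls.** A Gaussian vector $X$ with any mean and at least $G/2$ covariance eigenvalues no smaller than $\lambda^2$ satisfies $\mathbb P(|X|\le c\lambda\sqrt G)\le e^{-G}$. This follows by bounding its density in those directions.

Define
$$\hat\Gamma_w=\frac GN\sum_nb(h_w(x_n))\,b(h_w(x_n))^\top,\qquad \hat\beta_w=\frac GN\sum_ny_n\,b(h_w(x_n)),\qquad \hat a_w=\hat\Gamma_w^{-1}\hat\beta_w.$$
Then
$$L=\frac{|y|^2}{2N}-\langle\hat\beta_w,a\rangle+\tfrac12\langle a,\hat\Gamma_wa\rangle,\qquad \dot a=\hat\beta_w-\hat\Gamma_wa,\qquad -\dot L=\|\dot a\|^2+|\dot w|^2/\eta. \tag{7}$$

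For each $w$, the variable $h_w(x)$ is uniform and independent of $\bar x$. Let $m_w(z)$ and $u_w(z)$ be the mean and variance over $\bar x$ of $\Phi(z+g_{w^*}-g_w)$. Put
$$U(w)=\int u_w=\int\Phi^2-\int m_w^2,\qquad \Gamma=G\int bb^\top,\qquad \beta[m]=G\int mb.$$
Then $\mathbb E\hat\Gamma_w=\Gamma$ and $\mathbb E\hat\beta_w=\beta_w:=\beta[m_w]$. Let $\bar a_w=\Gamma^{-1}\beta_w$ and $\bar f_w=f_{w,\bar a_w}$. By orthogonality,
$$M=U(w)+\int(\bar a_w^\top b-m_w)^2+\langle a-\bar a_w,\Gamma(a-\bar a_w)\rangle. \tag{8}$$

Taylor expansion shows that $u_w(z)$ and $\frac12(w-w^*)^\top\nabla u_w(z)$ both equal $\Phi'(z)^2\operatorname{Var}((w-w^*)^\top\psi_{w^*})+O(\delta^3)$. We may therefore fix a closed ball $\mathcal W$ around $w^*$ on which
$$U\asymp\delta^2,\qquad (w-w^*)^\top\nabla U\ge c\delta^2,\qquad u_w\le C\delta^2,\qquad |\nabla u_w|\le C\delta. \tag{9}$$
Since $\psi_w$ is bounded and has nondegenerate covariance, we may also assume that $\mathbb P(|v^\top\psi_w|\ge c_1)\ge c_1$ for some $c_1>0$, all unit $v$ and all $w\in\mathcal W$. All estimates below are uniform on $\mathcal W$.

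**Lemma 6 (Spline geometry).** *We have $cI\preceq\Gamma\preceq I$, $\|\Gamma^{-1}\|_\infty\le C$ and $\|e^{-t\Gamma}\|_\infty\le Ce^{-ct}$. For $m$ bounded in $C^3$, uniformly,*
$$b^\top\Gamma^{-1}\beta[m]=m+O(G^{-3}),\qquad b^\top\beta[m]=m+O(G^{-1}),\qquad (I-\Gamma)\beta[m]=O(G^{-1}).$$
*For circulant $R$ and $j\le2$, the $j$th derivative of $b^\top R\beta[m]$ is bounded by $C\|R\|_\infty\sup|m^{(j)}|$.*

*Proof.* The matrix $\Gamma$ is symmetric, banded and circulant, with nonnegative entries and row sums one. By stability of the B-spline basis (de Boor, 2001), its symbol is a fixed, strictly positive trigonometric polynomial. The symbol has real part at least $c$ in a complex strip. The entries of $\Gamma^{-1}$ and $e^{-t\Gamma}$ therefore decay exponentially off the diagonal, which gives the matrix bounds.

The $L^2$ projection $m\mapsto b^\top\Gamma^{-1}\beta[m]$ is thus uniformly bounded in the supremum norm. Splines approximate $C^3$ functions to order $G^{-3}$, so the first estimate follows. The next two hold because all the operations are local averages. Finally, differentiating a spline replaces its coefficients by $G$ times their differences, and differences commute with $R$. □

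In particular, $\bar a_w$ and $\bar f_w$ have bounded $w$-derivatives up to order two, and $|f^*-\bar f_w|\le C(\delta+G^{-3})$. To treat both training runs together, set $\varsigma=1$ for corrupted labels and $\varsigma=\delta+G^{-3}$ for clean labels.

**Lemma 7 (Concentration of the output fit).** *For $j\le2$,*
$$\|\partial^j(\hat\Gamma_w-\Gamma)\|_\infty+\|\partial^j(\hat\beta_w-\beta_w)\|_\infty+\|\partial^j(\hat a_w-\bar a_w)\|_\infty\prec G^jA. \tag{10}$$
*Also $\|\hat a_w-\bar a_w\|_\infty\prec\varsigma A$ and $\|\partial(\hat a_w-\bar a_w)\|_\infty\prec A+\varsigma GA$. The part $\hat\Gamma^{\mathcal C}_w$ of $\hat\Gamma_w$ contributed by corrupted samples is $q\Gamma+O_\prec(A)$ in $\|\cdot\|_\infty$.*

*Proof.* Each entry of $\partial^j\hat\Gamma_w$ or $\partial^j\hat\beta_w$ is $G/N$ times a sum of independent terms. Each term is at most $CG^j(1+|\xi_n|)$ and is nonzero with probability $O(1/G)$. Bernstein's inequality, bandedness and (N) give the bounds on $\hat\Gamma_w$, $\hat\Gamma_w^{\mathcal C}$ and $\hat\beta_w$. A Neumann series gives $\|\hat\Gamma_w^{-1}\|_\infty\le C$. Next,
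$$\hat a_w-\bar a_w=\hat\Gamma_w^{-1}\,\frac GN\sum_n(y_n-\bar f_w(x_n))\,b(h_w(x_n)).$$
The summands are centered for every $w$. They are $O_\prec(\varsigma)$, with first derivatives $O_\prec(1+\varsigma G)$ and second derivatives $O_\prec(G^2)$. Bernstein's inequality and the product rule finish the proof. □

**Lemma 8 (The profile loss).** *For clean or corrupted labels,*
$$\nabla\ell=\tfrac12\nabla U+O(A^2\delta+G^{-3})+O_\prec(\varsigma/\sqrt N+\varsigma^2F),\qquad \nabla^2\ell\prec1+GF. \tag{11}$$
*For corrupted labels,*
$$\ell(w)=\frac{|\xi|^2}{2N}+\tfrac12U(w)+O_\prec(A^2+\delta/\sqrt N), \tag{12}$$
$$\sum_n\xi_n(f_{w,\hat a_w}-f^*)(x_n)=\nu^2G+O_\prec(\sqrt G+\delta\sqrt N). \tag{13}$$

*Proof.* **Regularization.** To take expectations, add $\frac\lambda2\|a\|^2$ to $L$, with $\lambda=N^{-20}$. The new profile loss $\ell^\lambda$ and its first two derivatives are polynomially bounded. By (10) they differ from those of $\ell$ by $O_\prec(\lambda G^2)$, which is negligible. Let $\bar\ell=\mathbb E\ell^\lambda$.

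**Fluctuations.** By the Sherman–Morrison formula, deleting the $n$th term of the loss changes $2N\ell^\lambda$ by $R_n^2/(1+K_n)$. Here $R_n$ is the leave-one-out residual and
$$K_n=A^2\,b(h_w(x_n))^\top(\hat\Gamma_{w,-n}+\lambda I)^{-1}b(h_w(x_n)).$$
The bounds of Lemma 7 also hold with one term deleted, so
$$R_n\prec\varsigma,\qquad \partial R_n\prec1+\varsigma GA,\qquad \partial^2R_n\prec1+G^2A,\qquad \partial^jK_n\prec G^jA^2.$$
The influence of one sample on $N\partial^j\ell^\lambda$ is thus $O_\prec$ of $\varsigma^2$, $\varsigma+\varsigma^2GA$ and $1+G^2A$ for $j=0,1,2$. By (B) and (N),
$$\ell-\bar\ell\prec\varsigma^2/\sqrt N,\qquad \nabla(\ell-\bar\ell)\prec\varsigma/\sqrt N+\varsigma^2F,\qquad \nabla^2(\ell-\bar\ell)\prec1+GF.$$

**The mean.** Change variables to $z_n=h_w(x_n)$, whose law does not depend on $w$. Then $2N\ell^\lambda=y^\top(I-P^\lambda)y$, where $P^\lambda$ depends only on $(z_n)$, satisfies $0\preceq P^\lambda\preceq I$, and has trace at most $G$. With $\mathbf m=(m_w(z_n))_n$,
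$$\bar\ell=\frac1{2N}\mathbb E\,\mathbf m^\top(I-P^\lambda)\mathbf m+\tfrac12\mathbb E\big[(1-P^\lambda_{11})(u_w(z_1)+\nu^2)\big],$$
where $\nu=0$ for clean labels.

The first term is $O(G^{-6})$, as seen by taking $a=\bar a_w$. Its gradient is $O(G^{-3})$ by Cauchy–Schwarz. Both terms have bounded second derivatives. Since $\mathbb EP^\lambda_{11}\le A^2$, (9) yields (11). It also shows that the clean profile loss $\ell^0$ equals $\frac12U+O(A^2)+O_\prec(\delta/\sqrt N+A^2)$.

**The corruption terms.** Let $P$ be the rank-$G$ least-squares projection at $w$, and let $\mathbf f=(f^*(x_n))_n$. Then
$$2N\ell=2N\ell^0+2\xi^\top(I-P)\mathbf f+|\xi|^2-\xi^\top P\xi.$$
The left side of (13) is $\xi^\top P\xi-\xi^\top(I-P)\mathbf f$. Condition on the inputs. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives $\xi^\top P\xi=\nu^2G+O_\prec(\sqrt G)$. Since $|(I-P)\mathbf f|\le C\sqrt N(\delta+G^{-3})$, the sub-Gaussian cross term is $O_\prec(\sqrt N\delta+\sqrt G)$. This proves (12) and (13). □

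The next lemmas show that $\ell$ really is rough. Fix an integer $k\ge1$ and $\theta\in(0,1/4]$. Call $(w_1,\dots,w_k)\in\mathcal W^k$ *separated* if

- $|g_{w_i}-g_{w_j}|\le1/(4G)$ for all $i,j$ and all $\bar x$; and
- with probability at least $\theta$ over $\bar x$, we have $|g_{w_i}-g_{w_j}|\ge\theta/G$ for all $i\ne j$.

A single point is always separated. Let $(Ja)_l$ be the jump at $l$ of the $p$th derivative of $\zeta\mapsto a^\top b(\zeta/G)$. Then $J$ is the cyclic difference operator of order $p+1$. Its singular values are $|2\sin(\pi l/G)|^{p+1}$, and at least $G/2$ of them are at least $1$.

**Lemma 9 (Knots cannot cancel).** *Fix a separated tuple. With probability at least $1-N^Ce^{-cN/G}$, the following holds for all $i$, all unit $v\in\mathbb R^D$ and all $a_0,\dots,a_k\in\mathbb R^G$. The function*
$$\varphi=G^{-1}(v^\top\psi_{w_i})\,a_0^\top b'(h_{w_i})+\sum_{j=1}^ka_j^\top b(h_{w_j})$$
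*satisfies $\sum_{n\in\mathcal C}\varphi(x_n)^2\ge c\frac NG\sum_{j=0}^k|Ja_j|^2$. The constants depend on $k$ and $\theta$.*

*Proof.* **One block.** Fix $i$ and a knot $l$. Condition on the block where $\zeta=Gh_{w_i}(x)-l\in[-\frac12,\frac12)$. There $\zeta$ is uniform and independent of $\bar x$. Put $\tau_j=G(g_{w_j}-g_{w_i})$ and $d_j=(Ja_j)_l$. Since $|\tau_j|\le\frac14$,
$$\varphi=Q_{\bar x}(\zeta)+d_0\,(v^\top\psi_{w_i})\frac{\zeta_+^{p-1}}{(p-1)!}+\sum_{j=1}^kd_j\frac{(\zeta+\tau_j)_+^p}{p!},$$
where $Q_{\bar x}$ is a polynomial of degree at most $p$.

We use an elementary fact. Suppose a function on an interval of fixed length is a polynomial of degree at most $p$ on each half, and some derivative jumps by $d$ at the midpoint. Then its modulus is at least $c|d|$ on a set of measure at least $c$. This follows from equivalence of norms on polynomials.

Let $d^*=\max_{j\ge1}|d_j|$. When the $\tau_j$ are $\theta$-separated, apply the fact on the interval of radius $\theta/2$ around the breakpoint with the largest jump. This gives $|\varphi|\ge cd^*$ with conditional probability at least $c$. When $|v^\top\psi_{w_i}|\ge c_1$, apply the fact to the first two terms of $\varphi$. This gives $|\varphi|\ge c|d_0|-kd^*$ with conditional probability at least $c$. Use the second bound if $|d_0|$ exceeds a large multiple of $d^*$, and the first otherwise. In both cases,
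$$\mathbb P\big(|\varphi|\ge c\max_{j\ge0}|d_j|\ \big|\ \text{block}\big)\ge c.$$

**Passing to the sample.** On the block, $\varphi$ ranges over a linear space of bounded dimension, so the sets $\{|\varphi|\ge t\}$ have bounded VC dimension. The block contains at least $qN/(2G)$ corrupted samples except with probability $e^{-cN/G}$. By the Vapnik–Chervonenkis (1971) inequality, all these sets have empirical frequency within $c/2$ of their probability, except with probability $N^Ce^{-cN/G}$. Sum over the $G$ blocks. □

**Lemma 10 (Anti-concentration).** *For corrupted labels:*

*(a) For a fixed separated tuple, all $t>0$, every $K$ and large $N$,*
$$\mathbb P\big(\max_i|\nabla\ell(w_i)|\le tF\big)\le(Ct)^{kD}+N^{-K}.$$

*(b) With probability tending to one, $\|\hat a_w-\bar a_w\|\ge cA$ on $\mathcal W$.*

*(c) If $\gamma>1/2$ and $\epsilon>0$, then with probability tending to one, $\|\hat a_w-\hat a_{w'}\|\ge cGA|w-w'|$ whenever $|w-w'|\le N^{-\epsilon}/G$.*

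*Proof.* Condition on the inputs and on $\mathcal C$, assuming the conclusion of Lemma 9 and the Gram matrix bounds of Lemma 7. Regard $\xi$ as $\mathcal N(0,\sigma^2I)$ on $\mathbb R^{\mathcal C}$. Let $B_i$ have rows $b(h_{w_i}(x_n))^\top$ for $n\in\mathcal C$, and let $B_{i,v}$ be its derivative in direction $v$. Let $\Pi$ project onto the orthogonal complement of the columns of $B_1,\dots,B_k$.

**Part (a): conditional Gaussianity.** Each $\hat a_{w_i}$ is a function of $B_i^\top\xi$, hence of $(I-\Pi)\xi$. Since $\nabla\ell(w)=\nabla_wL(w,\hat a_w)$, for $\mathbf v=(v_1,\dots,v_k)$ we have
$$-N\sum_iv_i^\top\nabla\ell(w_i)=\xi^\top Z_{\mathbf v}+\text{a function of }(I-\Pi)\xi,\qquad Z_{\mathbf v}=\Pi\sum_iB_{i,v_i}\hat a_{w_i}.$$
Given $(I-\Pi)\xi$, the $k$ gradients are therefore jointly Gaussian. Their variance in direction $\mathbf v$ is $\sigma^2|Z_{\mathbf v}|^2/N^2$. It suffices to show that $|Z_{\mathbf v}|\ge cG^{3/2}$ for all unit $\mathbf v$, except with probability $N^{-K}$. On that event the conditional density is at most $(C/F)^{kD}$.

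**Part (a): the variance.** Fix a unit $\mathbf v$ and choose $i$ with $|v_i|\ge k^{-1/2}$. Condition only on $B_j^\top\xi$ for $j\ne i$. Then $Z_{\mathbf v}$ equals $Y\hat a_{w_i}$ plus a constant, where $Y=\Pi B_{i,v_i}$. Lemma 9 gives $Y^\top Y\succeq cNG\,J^\top J$.

Lemma 9 with $a_0=0$ also shows that the conditional covariance of $B_i^\top\xi$ dominates $c(N/G)J^\top J$. Hence the conditional covariance of $Z_{\mathbf v}$ dominates $cA^2XX^\top$, where $X=Y\hat\Gamma_{w_i}^{-1}J^\top$. Now
$$X^\top X\succeq cNG\,(J\hat\Gamma_{w_i}^{-1}J^\top)^2,\qquad J\hat\Gamma_{w_i}^{-1}J^\top\succeq\tfrac12JJ^\top.$$
So this covariance has at least $G/2$ eigenvalues no smaller than $cA^2NG=cG^2$. Apply (S), and then (N) over $\mathbf v$.

**Part (b).** The covariance of $\hat a_w$ is $\sigma^2A^2\hat\Gamma_w^{-1}\hat\Gamma_w^{\mathcal C}\hat\Gamma_w^{-1}\succeq cA^2I$. Apply (S) and (N).

**Part (c).** Take $k=1$, $w_1=w$ and a unit $v$. Then $\hat\Gamma_w\partial_v\hat a_w$ equals $A^2B_{1,v}^\top\xi$ plus a function of $B_1^\top\xi$. By Lemma 9, its covariance given $B_1^\top\xi$ dominates $cG^2A^2J^\top J$. By (S) and (N), $\|\partial_v\hat a_w\|\ge cGA$ for all $w$ and $v$. Taylor's formula and $\|\partial^2\hat a_w\|\prec G^2A$ finish the proof. □

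Let $K_0=\max\{1,\sup|\psi_w|\}$ and $c_0=1/(12K_0)$.

**Lemma 11 (Every path meets a steep point).** *Let $\gamma>1/2$ and $\epsilon>0$. With probability tending to one, every continuous path in $\mathcal W$ that reaches distance $c_0/G$ from its start contains a point where $|\nabla\ell|\ge N^{-\epsilon}F$.*

*Proof.* The idea is to check the gradient on $k$ prescribed hyperplanes. Each check imposes $D$ conditions on a point with only $D-1$ degrees of freedom.

**Checkpoints.** Fix $k>D(D+1)/\epsilon$. Let $\Psi$ be a finite $\theta_1$-net of the ball of radius $K_0$ in $\mathbb R^D$, with $\theta_1=c_1/(100k)$. Put $\theta_2=c_0c_1/(2k)$. On each hyperplane
$$\{w:Gw^\top\bar\psi=j\theta_2\},\qquad \bar\psi\in\Psi,\quad|\bar\psi|\ge c_1/2,\quad j\in\mathbb Z,$$
fix a net of its intersection with $\mathcal W$, of mesh $N^{-\epsilon-\epsilon/D}/G$.

Consider a path from $w'$, stopped when it first reaches distance $c_0/G$. Let $v$ be the unit direction of its displacement. By the pigeonhole principle, some $\bar\psi\in\Psi$ satisfies
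$$|v^\top\bar\psi|\ge c_1/2,\qquad \mathbb P(|\psi_{w'}-\bar\psi|\le\theta_1)\ge c_1/|\Psi|.$$
Along the path, $Gw^\top\bar\psi$ changes by at least $k\theta_2$. The path therefore meets $k$ distinct hyperplanes of this family. Round the meeting points to net points $w_1,\dots,w_k$.

These points are within $3c_0/G$ of one another, so $|g_{w_i}-g_{w_j}|\le1/(4G)$. On the event $|\psi_{w'}-\bar\psi|\le\theta_1$, for $i\neq j$,
$$G|g_{w_i}-g_{w_j}|\ge\theta_2-3c_0\theta_1-O(1/G)\ge\theta_2/2.$$
The tuple is therefore separated, with $\theta$ independent of $N$ and of the path.

**Counting.** At most $CG^DN^{(\epsilon+\epsilon/D)(D-1)k}$ tuples can arise. By (11), we may assume $\|\nabla^2\ell\|\le N^{\epsilon/D}GF$. If $|\nabla\ell|<N^{-\epsilon}F$ along the whole path, then $|\nabla\ell(w_i)|\le2N^{-\epsilon}F$ for all $i$. By Lemma 10(a), the probability that some such tuple has this property is at most
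$$CG^DN^{(\epsilon+\epsilon/D)(D-1)k-\epsilon Dk}+o(1)=CG^DN^{-\epsilon k/D}+o(1)\to0.\qquad\square$$

## B PROOFS FOR THEOREMS 1, 2, 3 AND 5

We work on the events of Appendix A, none of which depends on $\eta$. It suffices to treat small $\epsilon$.

**Lemma 12 (Confinement).** *For clean or corrupted labels and small $r_0$, the flow (2) is bounded and $w(t)$ stays in $\mathcal W$. Every limit point satisfies $a=\hat a_w$ and $\nabla\ell(w)=0$.*

*Proof.* Argue up to the first exit from $\mathcal W$. By (7), $\|a\|\le C$. Lemma 7 then gives $\dot a=-\Gamma a+\beta_w+o(1)$. Multiplying by $I-\Gamma$ and using Lemma 6 shows that $\|(I-\Gamma)a\|=o(1)$, uniformly in time. Also, both $\|\hat\beta_w\|^2$ and $\langle\hat\beta_w,\hat a_w\rangle$ equal $\int m_w^2+o(1)$.

Choose $\Lambda=1+o(1)$ with $\hat\Gamma_w\preceq\Lambda I$ on $\mathcal W$. Put
$$E=L(0)-L(t)=\langle\hat\beta_w,a\rangle-\tfrac12\langle a,\hat\Gamma_wa\rangle,\qquad r=\|a\|,\qquad \mu=\frac Er+\frac{\Lambda r}2.$$
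For $t>0$ we have $E>0$ and hence $r>0$. As $t\downarrow0$, $\mu\to\mu_0=\|\hat\beta_{w_0}\|$. From (7), $\dot r\ge\mu-\Lambda r$ and $\dot E\ge\dot r^2$. Therefore
$$r\dot\mu=\dot E-\dot r(\mu-\Lambda r)\ge\dot r\,(\dot r-\mu+\Lambda r).$$
So $\mu$ is nondecreasing until the first time $t_1\le\infty$ at which $\mu=\Lambda r$.

Before $t_1$, we have $\mu_0\le\mu\le\|\hat\beta_w\|+\frac12\|(\Lambda I-\hat\Gamma_w)a\|=\|\hat\beta_w\|+o(1)$. After $t_1$, we have $\mu_0^2/(2\Lambda)\le E\le\frac12\langle\hat\beta_w,\hat a_w\rangle$. In both cases $\int m_{w(t)}^2\ge\int m_{w_0}^2-o(1)$, which means $U(w(t))\le U(w_0)+o(1)$. By (9), a small $r_0$ prevents exit. Limit points of a bounded gradient flow are critical points, which gives the last claim. □

### B.1 Proof of Theorem 1

*Proof.* Choose $\omega>0$ with $2\omega<\min\{2\gamma-1,(1-\gamma)/2\}$. Then $H^{-1}$, $A$ and $G^{-1/2}$ are all at most $N^{-2\omega}$. Put $\rho=N^{-\omega}/G\le A$ and $\underline t=\min\{t,1\}$. Let $T=C_T\log N$, with $C_T$ so large that $\|e^{-T\hat\Gamma_w}\|\le N^{-2}$ on $\mathcal W$. In the first four steps, assume that $t\le T$ and $|w(s)-w_0|\le\rho$ for $s\le t$.

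**Reference trajectory.** Let $a^\circ(t)=\int_0^te^{-s\Gamma}\beta_{w_0}\,ds$ and $S_t=a^\circ(t)^\top b$. By Lemma 6,
$$\|a^\circ(t)\|_\infty+\sup|S_t'|\le C\underline t,\qquad S_t=(1-e^{-t})\,m_{w_0}+O(1/G).$$
Define
$$\chi_w(t)=(\hat\beta_w-\beta_w)-(\hat\Gamma_w-\Gamma)a^\circ(t).$$
This is $G/N$ times the centered sum of the vectors $(y_n-S_t(h_w(x_n)))\,b(h_w(x_n))$. By (10), $\|\partial^j\chi_w(t)\|_\infty\prec G^jA$.

The difference $\tilde a=a-a^\circ$ solves $\dot{\tilde a}=-\hat\Gamma_w\tilde a+\chi_w(t)+\beta_w-\beta_{w_0}$. Hence $\|\tilde a\|\prec\underline tA$, and in the same norm
$$\tilde a(t)=\int_0^te^{-(t-s)\Gamma}\chi_{w(s)}(s)\,ds+O_\prec(\underline t(\rho+A^2)).$$

**The force as a memory integral.** Expanding (7) around $a^\circ$ gives
$$-\partial L(w,a)=-\partial L(w,a^\circ)+\langle\partial\chi_w(t)+\partial\beta_w,\tilde a\rangle-\tfrac12\langle\tilde a,\partial\hat\Gamma_w\tilde a\rangle.$$
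The first term is $O_\prec(\underline t)$ because $|S_t'|\le C\underline t$. Consequently
$$-\nabla_wL=\int_0^tQ(t,s,w(t),w(s))\,ds+O_\prec(\underline t(1+HA)), \tag{14}$$
where $Q(t,s,w,w')=\langle\nabla\chi_w(t),e^{-(t-s)\Gamma}\chi_{w'}(s)\rangle$.

**Evaluating the memory.** Fix deterministic $s\le t\le T$ and $w,w'$ within $\rho$ of $w_0$. One centered summand contributes $O_\prec(A^2)$ to $\chi$ and $O_\prec(GA^2)$ to $\nabla\chi$, measured in the $\ell^1$ norm. Pairing these with the supremum bounds above shows that deleting it changes $Q$ by $O_\prec(GA/N)$. By (B) and (N), $Q-\mathbb EQ\prec F$ uniformly.

Only the diagonal terms contribute to the mean. Put $z=h_w(x)$, $d=g_{w'}-g_w$ and $W=e^{-(t-s)\Gamma}$. Then
$$\mathbb EQ=A^2\,\mathbb E\big[(y-S_t(z))(y-S_s(z+d))\,\psi_w\,b'(z)^\top Wb(z+d)\big]+O(A^2).$$
The error includes the term containing $S_t'$ and the product of the means. Taylor expansion gives
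$$b'(z)^\top Wb(z+d)=b'(z)^\top Wb(z)+d\,b'(z)^\top Wb'(z)+O(G^3\rho^2).$$
Both functions of $z$ on the right have period $1/G$. The first is $O(G)$ and has mean zero, being the derivative of $\frac12b^\top Wb$. The second is $O(G^2)$ and has mean $G^2c_{t-s}$, where $ce^{-\tau}\le c_\tau\le Ce^{-c\tau}$.

Given $(z,\bar x)$, the product of the two residuals has a mean that is $O(1)$-Lipschitz in $z$. Replacing the periodic functions by their means therefore costs $O(1)$ inside the expectation. The average over $z$ of the residual product is $\nu^2+e^{-t-s}\int\Phi^2+O(r_0)$. Set
$$\Sigma=\mathbb E\psi_{w_0}\psi_{w_0}^\top\succeq cI,\qquad K(t,s)=c_{t-s}\Big(\nu^2+e^{-t-s}\!\int\Phi^2\Big)\ge ce^{-(t-s)}.$$
Since $d=(w'-w)^\top\psi_{w_0}+O(\rho|w'-w|)$, we obtain
$$Q=GH\big[K(t,s)\Sigma+O(r_0c_{t-s})\big](w'-w)+O_\prec(HN^{-2\omega}).$$

Substitute this into (14) and write $\Delta=w-w_0$. The result is
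$$\frac{\dot\Delta(t)}{\eta GH}=\int_0^tK(t,s)\,\Sigma\,(\Delta(s)-\Delta(t))\,ds+\mathcal E(t), \tag{15}$$
$$|\mathcal E(t)|\le\underline t\Big(Cr_0\sup_{s\le t}|\Delta(s)|+\rho N^{-\omega/2}\Big).$$
Here $C$ does not depend on $r_0$. The hidden weights are thus pulled toward an average of their own past.

**A barrier.** Use coordinates that diagonalize $\Sigma$. Put $t_0=N^{-4}$, $\iota=\omega/(5(4+C_T))$ and
$$\phi(t)=\frac\rho{2\sqrt D}\left(\frac{e^t-1}{e^T-1}\right)^\iota.$$
Then $\phi(t_0)\ge\rho N^{-\omega/4}$. We claim that $\max_i|\Delta_i(t)|<\phi(t)$ on $(0,T]$.

For $t\le t_0$ we have $\|a\|\le Ct$, so $|\nabla_wL|\le Nt$. As $\eta\le N$, this gives $|\Delta(t)|\le N^2t^2<\phi(t)$.

Suppose equality first occurs at $t>t_0$, say with $\Delta_i(t)=\phi(t)$. The other sign is symmetric. Then $\dot\Delta_i(t)\ge\dot\phi(t)>0$. We have $\phi(s)\le2^{-\iota}\phi(t)$ for $s\in[0,t/2]$ when $t\le2$, and for $s\in[t-2,t-1]$ when $t>2$. So coordinate $i$ of the integral in (15) is at most $-c\iota\,\underline t\,\phi(t)$. Meanwhile
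$$|\mathcal E(t)|\le\underline t\,\phi(t)\,(Cr_0+N^{-\omega/4}).$$
If $r_0$ is a small enough multiple of $\iota$, then $\dot\Delta_i(t)<0$, a contradiction. This proves the first part of (4).

**The fit at time $T$.** We have
$$\tfrac d{dt}(a-\hat a_{w_0})=-\hat\Gamma_w(a-\hat a_{w_0})+\hat\Gamma_w(\hat a_w-\hat a_{w_0}).$$
By (10), $\|a(T)-\hat a_{w(T)}\|\prec N^{-2}+GA\rho\prec N^{-\omega}A$. Let
$$e(t)=L(t)-\ell(w(t))\asymp\|a-\hat a_w\|^2\asymp\|\dot a\|^2,\qquad \kappa=N^{-\omega/2}.$$
Then $e(T)<\kappa^2A^2$.

**The fit persists.** Suppose $e$ first reaches $2\kappa^2A^2$ at a time $t_2>T$. Let $t_1<t_2$ be the last earlier time at which $e=\kappa^2A^2$. Put $\rho_1=C_1\kappa/G$, with $C_1$ a large constant. By (11), $|\nabla\ell|\prec1+F\le2HN^{-2\omega}$. So $\ell$ varies by $o(\kappa^2A^2)$ on the ball of radius $\rho_1$ around $w(t_1)$.

If $w$ stays in this ball during $[t_1,t_2]$, then $e(t_2)\le e(t_1)+o(\kappa^2A^2)$ because $L$ decreases. This is a contradiction. Otherwise let $t_3\le t_2$ be the first time $w$ reaches the boundary of the ball. By Lemma 10(c),
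$$\|a(t_3)-a(t_1)\|\ge cC_1\kappa A-C\kappa A\ge\kappa A.$$
Since $\|\dot a\|\ge c\kappa A$ on this interval, (7) gives $L(t_1)-L(t_3)\ge c\kappa^2A^2$. Hence $e(t_3)<\kappa^2A^2$, which contradicts the choice of $t_1$. □

### B.2 Proof of Theorem 2

*Proof.* Take $\epsilon<\omega/10$. Consider a piece of the trajectory after time $T$, run until $w$ has first moved $2c_0/G$ from the start of the piece. By Lemma 11, there is a time $t_1$ within the first $c_0/G$ of displacement at which $|\nabla\ell|\ge N^{-\epsilon}F$. Put $\rho_2=N^{-2\epsilon}/G$. Let $t_2$ be the first later time with $|w(t_2)-w(t_1)|=\rho_2$. It lies in the same piece.

**The gradient is large.** By (11), $|\nabla\ell|\ge\frac12N^{-\epsilon}F$ on $[t_1,t_2]$. By (7) and (10),
$$|\nabla_wL(w,a)-\nabla\ell(w)|\prec GA\|a-\hat a_w\|\le CGA\|\dot a\|.$$
Thus $|\nabla_wL|+GA\|\dot a\|\ge cN^{-2\epsilon}F$. Let $\mathcal V=(-\dot L)^{1/2}$. By (7), $\mathcal V\ge\|\dot a\|$ and $\mathcal V\ge\sqrt\eta\,|\nabla_wL|=|\dot w|/\sqrt\eta$. Therefore
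$$\mathcal V\ge\frac{cN^{-2\epsilon}F}{\eta^{-1/2}+GA}\quad\text{on }[t_1,t_2].$$

**The path is long.** Lemma 10(c) and Theorem 1 give $\|a(t_2)-a(t_1)\|\ge cGA\rho_2-C\kappa A\ge c'GA\rho_2$. Also $w$ moves by $\rho_2$. Hence
$$\int_{t_1}^{t_2}\mathcal V\,dt\ge c\rho_2\,(\eta^{-1/2}+GA).$$

**Dissipation.** When the two bounds are multiplied, the learning rate cancels:
$$L(t_1)-L(t_2)=\int_{t_1}^{t_2}\mathcal V^2\,dt\ge cN^{-4\epsilon}F/G.$$
The interval $[s,t]$ contains at least $G|w(t)-w(s)|/(2c_0)-1$ consecutive pieces. Sum over them, use $2c_0\le1$, and rename $\epsilon$. □

### B.3 Proof of Theorem 3

*Proof.* **Upper bounds.** By Lemma 12, every limit point has $a=\hat a_w$ and $\nabla\ell(w)=0$. Take the inner product of (11) with $w-w^*$ and use (9). This gives
$$\delta\le CG^{-3}+O_\prec(\varsigma/\sqrt N+\varsigma^2F).$$
For corrupted labels it follows that $\delta\prec A+\min\{1,F\}$. Then (8) and Lemmas 6 and 7 give $M\prec A^2+\min\{1,F^2\}$.

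For clean labels with $\gamma<2/3$, the last term in the display is $o(\delta+G^{-3})$. So $\delta\le CG^{-3}$, and the same lemmas give $M\le CG^{-6}$. This proves (c).

**Corruption fit.** If $\gamma>1/2$, then $\delta\sqrt N\le C\sqrt N$. If $\gamma\le1/2$, then $\delta\prec A$, so $\delta\sqrt N\prec\sqrt G$. In both cases the error in (13) is $o(G)$. Since $|\xi|^2=(1+o(1))\nu^2N$, we get $\alpha=(1+o(1))G/N$.

**Lower bounds.** Lemma 10(b) and (8) give $M\ge cA^2$ at limit points. This completes (6) when $\gamma\le1/2$.

Let $\gamma>1/2$ and put $r=N^{-2\epsilon}\min\{1,F\}$. For small $\epsilon$ we have $r\ge N^\epsilon A\ge N^\epsilon/G$. By Theorem 1, $\delta>r$ up to time $T$. Suppose that $\delta$ later reaches $r/2$. Then there are times $T\le s<t$ at which $\delta=r$ and $\delta=r/2$, respectively. By (4), (9) and (12),
$$L(s)-L(t)\le e(s)+\ell(w(s))-\ell(w(t))\le Cr^2+N^\epsilon A^2\le C'r^2.$$
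Theorem 2 gives instead
$$L(s)-L(t)\ge N^{-\epsilon}F\,(r/2-1/G)\ge N^\epsilon r^2/4.$$
This is a contradiction. Hence $M\ge U(w)\ge cr^2$ at all times. Renaming $\epsilon$ proves (a) and completes (6).

**Freezing.** Let $\gamma>2/3$ and $d=|w(t)-w(T)|$ for $t\ge T$. Since $U$ is Lipschitz, (4), (5) and (12) give
$$N^{-\epsilon}F\,(d-1/G)\le Cd+N^\epsilon A^2.$$
For small $\epsilon$ we have $N^{-\epsilon}F\to\infty$. Therefore
$$d\le2/G+2N^{2\epsilon}A^2/F\le N^{3\epsilon}G^{-1/2}.$$
Together with (4), (8) and (9), this proves (b). □

### B.4 Proof of Theorem 5

*Proof.* Apply Section B.3 on the coarse grid. Its limit points have $\delta\prec\sqrt{G_0/N}$. By (12), the loss at the time of the switch is at most $|\xi|^2/(2N)+O_\prec(A^2)$. The spline spaces are nested, so the switch leaves the loss unchanged.

On the fine grid, $\ell(w(t))\le L(t)$ and $L$ decreases. While $w\in\mathcal W$, (9) and (12) therefore give $\delta^2\prec A^2+\delta/\sqrt N$, that is, $\delta\prec A$. Hence the flow stays in $\mathcal W$ and is bounded, and its limit points have $a=\hat a_w$. The bounds on $M$ follow from (8) and Lemmas 6, 7 and 10(b). The value of $\alpha$ follows from (13). □
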